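\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cE}{{\cal E}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\Dbt}{D_{\mathrm{BT}}}
\newcommand{\pf}{\noindent{\em Proof: }}
\newcommand{\epf}{$\hfill\diamond$\smallskip}

\title{The price of not knowing the correlation in dense sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much rate a dense sensor network needs to describe a stationary, unit-variance Gaussian
field when the fusion center knows the correlation function and the sensors do not. The same
encoders, without feedback, must compete on every field with a code of rate $r$ designed for that
field, down to a distortion floor $\delta\ge e^{-2r}$. Let $\Lambda=1+\log(1/\delta)$. For
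mean-square continuous fields on $[0,1]$ and large $\Lambda$, we show that a sum rate of order
$r\Lambda$ is necessary and sufficient to come within any fixed factor $C>1$ of the centralized
distortion. Informed sensors need only $O(r)$. With no floor, the rate therefore grows from order
$r$ to order $r^2$. For sensors on a ring, with the error measured at the sensors and the worst
field chosen for each array size, we obtain sharp constants. In the dense limit, the rate needed to
match the informed Berger--Tung scheme with equal noise levels is determined to within $\Lambda/2$
nats. As $r\to\infty$ it is asymptotic to $r\Lambda$ for fixed $\delta$, and to $r^2$ with no floor.
When $1\ll\Lambda\ll r$, this optimum is attained to first order by pseudorandom sampling and
entropy-coded scalar quantization, with no binning and no block coding.
\end{abstract}

\section{Introduction}

Consider $N$ sensors that observe a Gaussian field at closely spaced points and report, without
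talking to each other, to a fusion center. Nearby samples are almost equal, and the purpose of
distributed source coding is to avoid paying for the same information many times.

Marco, Duarte-Melo, Liu and Neuhoff~\cite{marco} showed that with identical scalar quantizers the
sum rate diverges as $N$ grows. Kashyap, Lastras-Monta\~no, Xia and Liu~\cite{klxl} gave two schemes
for which it stays bounded. The first is a Berger--Tung code~\cite{berger,tung}, studied further
in~\cite{neupra}, in which the sensors know the correlation function $\rho$. The second activates a
few sensors at a time and quantizes their samples separately. Once its two parameters have been
set, its encoders make no use of $\rho$. In the examples of~\cite{klxl} it needs a considerably
higher rate.

The second scheme gives up two things at once: sophisticated coding, and knowledge of the
correlation. Which of the two is responsible for its higher rate? A centralized encoder could learn
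$\rho$ from its data. A sensor cannot, because it sees independent standard normal variables
whatever $\rho$ is. We determine the worst-case cost of this ignorance, over all codes. It turns out
that once the cost has been paid, binning and vector quantization have little left to offer.

The closest earlier work concerns a single encoder. Heegard and Berger~\cite{hb} solved the problem
of serving decoders with degraded side information of several qualities. Ng, Tian, Goldsmith and
Shamai~\cite{ng} treated a continuum of qualities, and Mayekar, Suresh and Tyagi~\cite{mst} built
quantizers for side information of unknown quality. Jha~\cite{jha} avoids the penalty by using
several rounds of interaction. The principle that each possible quality must be paid for separately
comes from~\cite{hb}. In our problem there is no given side information. Its place is taken by the
messages of arbitrarily many other sensors, whose codes may be designed jointly and whose joint law
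changes with $\rho$. Converses for many Gaussian encoders, such as~\cite{vb,oohama,wcw}, assume a
known covariance, and robust distributed coding~\cite{cb} concerns encoders that fail.

We state the problem and the results in the rest of this section. Section~\ref{sec:dsc} constructs
a layered distributed code, and Section~\ref{sec:lb} proves the lower bounds.
Section~\ref{sec:ref} compares both with centralized coding. Section~\ref{sec:p2p} analyzes random
sampling. Numerical values and remarks follow in Sections~\ref{sec:num} and~\ref{sec:con}.

\subsection{Problem statement}

\subsubsection{Model for the spatial process}

The snapshots $X^{(1)},X^{(2)},\ldots$ are independent copies of a centered stationary Gaussian
field $X$ with continuous correlation function $\rho$ and $\rho(0)=1$. We use two geometries. The
{\em interval} is $[0,1]$, as in~\cite{klxl}. On the {\em ring}, $\rho$ has period $1$. Bold letters
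denote the values of a variable over $m$ snapshots. Logarithms are natural.

\subsubsection{Assumptions on the sensor network}

Sensor $k$ is at $s_k=(2k-1)/2N$. It sends a discrete message $M_k$ that is a function of
$\bl X(s_k)$ and of a random seed $\Omega$. The seed is independent of the field and known to all
parties. There is no feedback. The fusion center knows $\rho$ and receives $M=(M_1,\ldots,M_N)$.
The encoders are {\em informed} if they may depend on $\rho$, and {\em oblivious} if they may not.

\subsubsection{Error criterion}

On the interval, the distortion is $\frac1m\int_0^1\cE\|\bl X(s)-\tilde{\bl X}(s)\|^2ds$. On the
ring, the integral is replaced by the average over the $N$ sensor locations.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator on $L^2[0,1]$
in the first case. In the second, let them be the eigenvalues of $\Sigma/N$, where $\Sigma$ is the
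circulant covariance matrix of the samples. In both cases $\sum_i\lambda_i=1$. The least distortion
of a centralized code of rate $r$ is
\begin{equation}\label{eq:dc}
D_c(r)=\min\Big\{\sum_i\lambda_ie^{-2r_i}:\ r_i\ge0,\ \sum_ir_i\le r\Big\}.
\end{equation}
The informed scheme of~\cite{klxl} uses a test channel that adds independent Gaussian noise of
variance $N/g$ to each sample. Its sum rate and its distortion at the sensors are
\begin{equation}\label{eq:bt}
R_\rho(g)=\frac12\sum_i\log(1+g\lambda_i),\qquad
D_\rho(g)=\sum_i\frac{\lambda_i}{1+g\lambda_i}=2R_\rho'(g),
\end{equation}
evaluated with the eigenvalues of $\Sigma/N$. We write $\Dbt(r)$ for the value of $D_\rho(g)$ when
$R_\rho(g)=r$.

Our distortion targets are built from $D_c(r)$ or $\Dbt(r)$, together with a floor
$\delta\in(0,1)$ below which no further accuracy is asked for. Throughout,
\[
\Lambda=1+\log(1/\delta).
\]
Since $\Dbt(r)\ge D_c(r)\ge e^{-2r}$, taking $\delta=e^{-2r}$ is the same as having no floor.

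\subsubsection{Sum rate}

The sum rate is $R=\frac1m\sum_kH(M_k|\Omega)$. For oblivious encoders it does not depend on
$\rho$. Lower bounds on it apply in particular to fixed-length codes. A target $d(\rho)$ is
{\em met at rate $R$} if some sequence of codes of sum rate at most $R$ has limiting distortion at
most $d(\rho)$ for every $\rho$. On the interval, $N$ may grow along the sequence while $\rho$ stays
fixed. On the ring, $N$ is fixed along the sequence, and we let $N\to\infty$ afterwards.

\subsection{Contributions}

Define the constant
\[
\kappa=\max_{z>0}\frac{(1-e^{-z})^2}{2z}=0.2036\ldots
\]
The first result gives the order of growth on the interval.

\begin{thm}\label{thm:int}
For every $C>1$ there are positive constants $c_1,c_2,\Lambda_0$ with the following property. Let
$\delta\ge e^{-2r}$ and $\Lambda\ge\Lambda_0$, and consider the target $C\max\{D_c(r),\delta\}$ on
the interval.
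\begin{enumerate}
\item[(a)] Informed encoders meet it at any rate above $r(1+\kappa/(C-1))$.
\item[(b)] Oblivious encoders need a rate of at least $c_1r\Lambda$. This is so even if the target
is imposed only on a certain finite family of Lipschitz, non-increasing correlation functions. The
family depends only on $r,\delta,C$. The bound holds for every blocklength, number of sensors and
placement of the sensors.
\item[(c)] Oblivious random sampling with scalar quantizers and $m=1$ meets it at rate
$c_2r\Lambda$.
\end{enumerate}
\end{thm}

With no floor, $\Lambda=2r+1$, and the oblivious rate is of order $r^2$.

On the ring we find the constants. For $v\in(0,1]$ let $G(v)>0$ be the solution of
\begin{equation}\label{eq:G}
vG+\log\big(1+(1-v)G\big)=2r,
\end{equation}
and put
\[
\cI(r,\delta)=\frac12\int_0^1G(\max\{v,\delta\})\,dv .
\]

\begin{thm}\label{thm:ring}
Let $R_N$ be the infimum of the rates at which $N$ oblivious sensors on the ring meet the target
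$\max\{\Dbt(r),\delta\}$.
\begin{enumerate}
\item[(a)] $\cI(r,\delta)\le\liminf_NR_N\le\sup_NR_N\le\cI(r,\delta)+\Lambda/2$.
\item[(b)] For every $N$, random sampling with scalar quantizers and $m=1$ meets the target at rate
\[
\big(r+r/\Lambda+\Lambda/2\big)\big(\Lambda+\log(1+\Lambda)\big).
\]
\end{enumerate}
\end{thm}

We check in Section~\ref{sec:rate} that $\cI\le r\Lambda$, and that for $\delta\ge e^{-2r}$,
\begin{equation}\label{eq:asym}
-\frac\Lambda2\log(1+2r)\ \le\ \cI(r,\delta)-r\Lambda+\frac{\Lambda^2-1}4\ \le\ \frac\Lambda2 .
\end{equation}
The optimal rate is thus $r\Lambda+O(\log r)$ for fixed $\delta$, and $r^2+O(r\log r)$ with no
floor. The ratio of the rate in (b) to the optimum tends to $1$ when $\Lambda\to\infty$ and
$\Lambda/r\to0$.

The last result compares the best oblivious codes with the best informed codes of any kind.

\begin{thm}\label{thm:op}
Fix $\delta$, and consider the target $(1+\epsilon)\max\{D_c(r),\delta\}$ on the ring. Let
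$R_{\rm inf}$ and $R_{\rm obl}$ be the infima of the rates at which informed and oblivious encoders,
respectively, meet it for all fields. As $N\to\infty$, then $r\to\infty$, then $\epsilon\to0$,
\[
\frac{\epsilon R_{\rm inf}}r\to\kappa,\qquad\frac{\epsilon R_{\rm obl}}r\to\kappa\Lambda,
\]
in the sense that the iterated upper and lower limits both have these values.
\end{thm}

\section{Distributed coding}\label{sec:dsc}

Here we prove the upper bound in Theorem~\ref{thm:ring}(a). The code is a successive refinement
Wyner--Ziv code, in the spirit of~\cite{hb,sm}. Each layer is binned just finely enough for all the
fields that need it. The following lemma tells us how finely that is.

The left side of~(\ref{eq:G}) is non-decreasing in $v$, so $G$ is non-increasing. Put
$\gamma(v)=G(v)+1/v$, and let $\Delta(g)$ be the length of the interval
$\{v\in(0,1]:\gamma(v)\ge g\}$.

\begin{lem}\label{lem:env}
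If $R_\rho(g)\le r$, then $g\le\gamma(D_\rho(g))$, and hence $D_\rho(g)\le\Delta(g)$.
\end{lem}
\pf Define $\Phi$ by $\Phi(y)=\log(1+x)-x/(1+x)$, where $y=x^2/(1+x)$ and $x\ge0$. Then
$\Phi(0)=0$ and $\Phi'(y)=1/(2+x)$, so $\Phi$ is concave and subadditive. Since $y\le x$, we also
have $\Phi(y)\ge\log(1+y)-1$. Take $x_i=g\lambda_i$ and $D=D_\rho(g)$. The corresponding $y_i$ add
up to $g(1-D)$, so
\[
2R_\rho(g)-gD=\sum_i\Phi(y_i)\ge\log\big(1+g(1-D)\big)-1 .
\]
Thus the left side of~(\ref{eq:G}), at $v=D$ and $G=g$, is at most $2r+1$. Its slope in $G$ is at
least $D$, so $g\le G(D)+1/D$. \epf

\subsection{Encoding and decoding}

Fix an integer $L$ and $\epsilon>0$, and let $\eta=\gamma(\delta)/L$. For $l=0,\ldots,L-1$, let
$U_{k,l}$ be $X(s_k)$ plus independent Gaussian noise of variance $N/\eta$. Put
$i_0=\frac12\log(1+\eta/N)$.

For each $(k,l)$, the seed holds an independent list of $\lceil e^{m(i_0+2\epsilon)}\rceil$ words
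drawn from the law of $\bl U_{k,l}$. Each word carries an independent label, uniform on
$\lceil e^{m(b_l+4\epsilon)}\rceil$ values, where $b_l=\eta\Delta(l\eta)/2N$. A sensor that observes
$\bl x$ scans the list and accepts a word $\bl u$ with probability
$\min\{1,e^{-m(i_0+\epsilon)}p(\bl u|\bl x)/p(\bl u)\}$. It selects the first accepted word, or the
first word if none is accepted, and sends its label. Nothing here depends on $\rho$.

The fusion center computes the $g_\rho$ for which $D_\rho(g_\rho)=\max\{\Dbt(r),\delta\}$. Then
$R_\rho(g_\rho)\le r$, and Lemma~\ref{lem:env} gives $g_\rho\le\gamma(\delta)$. It decodes, in order,
the layers with $l\eta<g_\rho$, and ignores the others. Let $Y$ denote the layers before $l$ of all
the sensors. To decode $(k,l)$, it looks for a unique word with the received label that passes the
test
\[
\log\frac{p(\bl u|\bl y)}{p(\bl u)}\ge m\big(I(U_{k,l};Y)-\epsilon\big).
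\]

\subsection{Error analysis}

Given $\bl x$, an accepted word has density proportional to
$\min\{p(\bl u|\bl x),e^{m(i_0+\epsilon)}p(\bl u)\}$. By the law of large numbers, the mass of this
function tends to $1$ in probability, and so does the chance that some word is accepted. The
selections are independent given the samples. Hence the joint law of the samples and the selected
words approaches that of the ideal test channels in total variation. In particular, each selected
word passes its test with probability tending to $1$.

Suppose that $l\eta<g_\rho$. By rotational symmetry and Lemma~\ref{lem:env}, the variance of
$X(s_k)$ given $Y$ is $D_\rho(l\eta)\le\Delta(l\eta)$. Therefore
\[
I(U_{k,l};Y)=i_0-\tfrac12\log\big(1+\eta D_\rho(l\eta)/N\big)\ge i_0-b_l .
\]
The list $(k,l)$ is independent of the words selected in earlier layers. So the expected number of
its words that pass the test is at most $2e^{m(b_l+3\epsilon)}$. The labels play no part in the
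selection, so a wrong word passes and has the received label with probability at most
$2e^{-m\epsilon}$.

All the required layers are therefore recovered with probability tending to $1$. The fusion center
forms the linear estimate of each $\bl X(s_k)$ from them and projects it on the ball of radius
$2\sqrt m$. The projection makes the normalized squared errors uniformly integrable, so the limiting
distortion is at most $D_\rho(g_\rho)$.

\subsection{Sum rate}\label{sec:rate}

The sum rate is at most $\frac12\sum_l\eta\Delta(l\eta)+4NL\epsilon+o(1)$. As $\epsilon\to0$ and then
$L\to\infty$, this tends to
\[
\frac12\int_0^{\gamma(\delta)}\Delta(g)\,dg=\frac12\int_0^1\gamma(\max\{v,\delta\})\,dv
=\cI(r,\delta)+\frac\Lambda2 ,
\]
which is the upper bound in Theorem~\ref{thm:ring}(a).

We now estimate $\cI$. Equation~(\ref{eq:G}) gives $G\le2r/v$, and so $\cI\le r\Lambda$. It follows
also that $1+(1-v)G\le(1+2r)/v$. In the other direction, $1+(1-v)G\ge1/v$ whenever $vG\ge1$. Hence,
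for $v\ge e^{-2r}$,
\[
-\log(1+2r)\le vG(v)-2r+\log(1/v)\le1 .
\]
Integration gives~(\ref{eq:asym}).

\section{Lower bounds}\label{sec:lb}

In this section all entropies and conditional expectations are also conditioned on $\Omega$.

\subsection{An estimation bound}

Let $Y$ be a centered Gaussian field. Its Cameron--Martin space ${\cal H}_Y$ consists of the
functions $f(s)=\cE[Y(s)L]$, with $L$ in the closed linear span of $Y$. We write $L=L_Y(f)$ and
$\|f\|_Y^2=\cE L^2$. If $X=V+Z$ with $V$ and $Z$ independent Gaussian fields, and
$f\in{\cal H}_Z$, define
\[
\cJ_Z(f)=\frac1m\,\cE\big\|\cE[\bl L_Z(f)\,|\,M,\bl V]\big\|^2 .
\]
This is the Fisher information in the messages about a shift of $V$ in the direction $f$. It is a
nonnegative quadratic form in $f$. Part (a) below is a form of the van Trees inequality, whose use
in distributed source coding goes back to~\cite{vb}.

\begin{lem}\label{lem:vt}
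(a) If $f\in{\cal H}_V\cap{\cal H}_Z$, every estimate of $\bl V(s)$ from $M$ has mean square error
per snapshot at least $f(s)^2/(\|f\|_V^2+\cJ_Z(f))$.

(b) If $Z=Z'+Z''$ with independent Gaussian summands, and $f\in{\cal H}_{Z'}$, then
$\cJ_Z(f)\le\cJ_{Z'}(f)$. The right side refers to the decomposition $X=(V+Z'')+Z'$.
\end{lem}
\pf (a) The Gaussian variable $L_V(f)-L_Z(f)$ is uncorrelated with $X$, and so independent of $M$.
Hence $\bl F=\bl L_V(f)-\cE[\bl L_Z(f)|M,\bl V]$ satisfies $\cE[\bl F|M]=0$. Since $Z$ is independent
of $V$, the second term of $\bl F$ is orthogonal to all functions of $\bl V$. So for any estimate
$\tilde{\bl V}$,
\[
\cE\langle\bl V(s)-\tilde{\bl V},\bl F\rangle=mf(s),\qquad
\cE\|\bl F\|^2=m\big(\|f\|_V^2+\cJ_Z(f)\big).
\]
Now apply the Cauchy--Schwarz inequality.

(b) The variable $L_{Z'}(f)-L_Z(f)$ is independent of $(V,Z)$. The two functionals therefore have
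the same conditional mean given $(M,\bl V)$. Conditioning on $\bl Z''$ as well can only increase the
second moment, and it yields $\cJ_{Z'}(f)$. \epf

\subsection{Sensors on a ring}

Fix a code of sum rate $R$. Suppose that $X=V+Z$, where $V$ is stationary and the variables
$Z_k=Z(s_k)$ are independent with variance $T\in(0,1)$. The periodized covariance $T(1-N|\tau|)^+$
gives such a $Z$. Given $\bl V$, the pairs $(\bl Z_k,M_k)$ are independent. Hence
\[
\cJ_Z(f)=\sum_kf(s_k)^2J_k(T),\qquad
J_k(T)=\frac1{mT^2}\,\cE\big\|\cE[\bl Z_k|M_k,\bl V(s_k)]\big\|^2 .
\]
The number $J_k(T)$ depends only on $T$ and on encoder $k$. Put $J(T)=\sum_kJ_k(T)$. Let $D_V(g)$ be
the distortion in~(\ref{eq:bt}), computed with the eigenvalues of $V$.

\begin{prop}\label{prop:J}
The function $J$ is non-increasing and $\int_0^1J(T)\,dT\le2R$. On every field of the above form,
the distortion is at least
\begin{equation}\label{eq:ringlb}
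T+D_V(J(T))-3\sqrt{2R/N}.
\end{equation}
\end{prop}
\pf Monotonicity follows from Lemma~\ref{lem:vt}(b). Write $\bl X_k,\bl V_k$ for the values at
$s_k$. Then
\[
H(M_k|\bl V_k)=H(M_k)+I(\bl X_k;\bl V_k|M_k)-I(\bl X_k;\bl V_k).
\]
The channel from $\bl X_k$ to $\bl V_k$ is Gaussian, with signal-to-noise ratio $(1-T)/T$.
By~\cite{gsv}, for any input of finite power, the derivative of the mutual information with respect
to this ratio is half the minimum mean square error. Per snapshot, that error is $T-T^2J_k(T)$ with
$M_k$ and $T$ without it. Thus $\frac1m\frac d{dT}H(M_k|\bl V_k)=\frac12J_k(T)$. Integrating and
summing over $k$ gives $\int J\le2R$. In particular $TJ(T)\le2R$.

Let $J=J(T)$, $d=D_V(J)$ and $\Gamma=\Sigma_V(I+J\Sigma_V/N)^{-1}$. Let $f_k$ be the $k$th column
of the circulant matrix $\Gamma$, with Euclidean norm $|f_k|$. Then $f_k(s_k)=d$, and
\[
\|f_k\|_V^2+\frac JN|f_k|^2=d,\qquad\frac1N\sum_k\cJ_Z(f_k)=\frac JN|f_1|^2 .
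\]
By Lemma~\ref{lem:vt}(a) and Jensen's inequality, every estimate of $V$ has average error at least
$d$.

Finally, let $\tilde{\bl Z}=\cE[\bl Z|M,\bl V]$. Its average power is $u=T^2J/N\le\min\{1,2R/N\}$.
The error $\bl X-\tilde{\bl X}$ is the orthogonal sum of $\bl Z-\tilde{\bl Z}$ and
$\bl V-\tilde{\bl X}+\tilde{\bl Z}$. Its average power is therefore at least
$T-u+((\sqrt d-\sqrt u)^+)^2\ge T+d-3\sqrt u$. \epf

\noindent{\em Proof of the lower bound in Theorem~\ref{thm:ring}(a): }
Let $T\in[\delta,1)$, and let $V$ be constant in space, with variance $p=1-T$. The eigenvalues of
$X$ are $p+T/N$ and $N-1$ copies of $T/N$. Hence
\[
2R_\rho(g)\le\log(1+pg)+Tg,\qquad D_\rho(g)\le T+\frac p{1+pg}.
\]
So the target for this field is at most $T+p/(1+pG(T))$.

For each $N$ take a sequence of codes that meets the target at rate $R_N+1/N$. These rates are
bounded. Let $J_*(T)$ be the lower limit of $J(T)$, first along the sequence and then in $N$. Since
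$D_V(J)=p/(1+pJ)$, the bound~(\ref{eq:ringlb}) forces $J_*(T)\ge G(T)$. For $T<\delta$, monotonicity
gives $J_*(T)\ge G(\delta)$. By Fatou's lemma, $\liminf R_N\ge\frac12\int J_*\ge\cI(r,\delta)$. \epf

\subsection{Sensors on an interval}\label{sec:intlb}

The fields just used change with $N$. For a fixed continuous field, nearby sensors share their
noise, and the Fisher information no longer splits into one term for each sensor. We shall treat all
the sensors in a short cell as a single encoder. In general such an encoder could learn $\rho$ from
its data. We prevent this by choosing fields whose laws agree {\em exactly} on short cells.

Let $w(t)=\cE(U-|t|)^+$, with $U$ uniform on $[1,3]$. This is a covariance function, and
$w(t)=2-|t|$ for $|t|\le1$. Put
\[
Q=\lceil96C\rceil,\qquad A=\Big\lfloor\frac r{Q\log(1+4Q)}\Big\rfloor .
\]
Since $r\ge(\Lambda-1)/2$, we have $A\ge1$ if $\Lambda_0$ is large. For integers
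$j\ge\log_2(4Q)$, set
\[
\ell_j=2^{-j}/A,\qquad P_j=Q2^{-j}\le\tfrac14,\qquad T_j=2^{-j}(1-P_j).
\]
{\em Field $j$} is the sum $X=S+W+Z$ of three independent stationary fields on the real line. The
field $S$ is constant in space, with variance $1-2P_j-2T_j$. The fields $W$ and $Z$ have covariances
$P_jw(A\tau)$ and $T_jw(\tau/\ell_j)$. The correlation function $\rho_j$ is Lipschitz and
non-increasing in $|\tau|$, and
\begin{equation}\label{eq:local}
\rho_j(\tau)=1-A|\tau|\qquad\mbox{for }|\tau|\le\ell_j .
\end{equation}
The next lemma is proved in Appendix~\ref{app:fields}.

\begin{lem}\label{lem:fields}
Field $j$ has the following properties.
\begin{enumerate}
\item[(a)] If $j\le r$, then $D_c(r)\le4\cdot2^{-j}$.
\item[(b)] The tent function $f_s(t)=(1-A|t-s|)^+$ satisfies $\|f_s\|_W^2\le4/P_j$.
\item[(c)] For any partition of the line into cells of length $\ell_j$, we can write $Z=\beta+Z''$
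with independent Gaussian summands. Here $\beta$ consists of independent Brownian bridges, one on
each cell, with diffusion coefficient $A/2$.
\end{enumerate}
\end{lem}

Let $B=[y-\ell_j/2,y+\ell_j/2)$ be a cell, and let $M_B$ be the messages of its sensors. Let $Y_B$
be the restriction of $X-\beta$ to $B$. Let $\xi=\beta(y)$, which has variance $v_j=2^{-j}/8$. Under
field $j$, define
\[
H_j(y)=\frac1mH(M_B|\bl Y_B),\qquad
F_j(y)=\frac1{mv_j^2}\,\cE\big\|\cE[\boldsymbol\xi|M_B,\bl Y_B]\big\|^2,
\]
and put $E_j=\ell_j^{-1}\int_{\mathbb R}H_j(y)\,dy$. A given sensor lies in $B$ for a set of $y$ of
length $\ell_j$, so $0\le E_j\le R$. We next show that the different fields draw on disjoint parts
of the rate.

\begin{lem}\label{lem:tel}
For oblivious encoders, $\int_{\mathbb R}F_j(y)\,dy\le16(E_j-E_{j+1})/A$.
\end{lem}
\pf Let $h_y$ be the tent of height $1$ with base $B$. On $B$ we have $\beta=\xi h_y+\beta'$, where
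$\beta'$ is independent of $\xi$ and consists of independent bridges on the two halves of $B$. Given
$(\bl Y_B,\boldsymbol\xi)$, the messages from the two halves are therefore independent. The messages
from each half depend on the conditioning only through $X-\beta'$ on that half.

On either half, $\beta'$ is a bridge with coefficient $A/2$ that is independent of $X-\beta'$.
By~(\ref{eq:local}), $X$ has covariance $1-A|\tau|$ there. This determines the joint law, and it is
the same as for a cell of field $j+1$. The encoders are also the same. Hence
\[
H_j(y)-H_{j+1}(y-\ell_j/4)-H_{j+1}(y+\ell_j/4)=\frac1mI(\boldsymbol\xi;M_B|\bl Y_B).
\]
The vector $\boldsymbol\xi$ is independent of $\bl Y_B$, and can be estimated from $(M_B,\bl Y_B)$
with error $v_j-v_j^2F_j(y)$ per snapshot. By the Gaussian rate-distortion bound, the right side is
at least $-\frac12\log(1-v_jF_j(y))\ge\frac12v_jF_j(y)$. The left side integrates to
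$\ell_j(E_j-E_{j+1})$, and $2\ell_j/v_j=16/A$. \epf

\noindent{\em Proof of Theorem~\ref{thm:int}(b): }
The family consists of the fields with
\begin{equation}\label{eq:range}
\log_2(4Q)\le j\le\min\{r,\log_2(1/\delta)\}.
\end{equation}
Fix such a $j$, and take $V=S+W$. The wide tent $f_s$ is a combination of narrow ones:
\[
f_s=\sum_{i\in\mathbb Z}a_ih_{s+i\ell_j/2},\qquad a_i=(1-2^{-j-1}|i|)^+,\qquad
\sum_ia_i^2\le\sum_ia_i=2^{j+1}.
\]
The bases of the tents with $i$ even partition the line, and so do those with $i$ odd. For each
parity, apply Lemma~\ref{lem:vt}(b) with $Z'$ equal to the corresponding $\beta$. We have
$L_\beta(h_y)=\xi/v_j$, and the cells are independent given $X-\beta$. So the terms of one parity
contribute additively to $\cJ_\beta$. Since $\cJ_Z(f+f')\le2\cJ_Z(f)+2\cJ_Z(f')$, we get
\[
\cJ_Z(f_s)\le2\sum_ia_i^2F_j(s+i\ell_j/2).
\]
By Lemma~\ref{lem:tel}, $\int_0^1\cJ_Z(f_s)\,ds\le64\cdot2^j(E_j-E_{j+1})/A$. Also
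$\|f_s\|_V^2\le\|f_s\|_W^2\le4/P_j$. Lemma~\ref{lem:vt}(a) and Jensen's inequality now show that
every estimate of $V$ has integrated error at least
\[
\frac{2^{-j}}{4/Q+64(E_j-E_{j+1})/A}.
\]

By Lemma~\ref{lem:fields}(a) and~(\ref{eq:range}), the target for field $j$ is at most $4C2^{-j}$.
An estimate of $X$ that meets it estimates $V$ with error at most $8C2^{-j}+4T_j\le12C2^{-j}$. As
$4/Q\le1/(24C)$, it follows that
\[
E_j-E_{j+1}\ge\frac A{1536\,C}.
\]
If the target is met only in the limit, this holds up to a vanishing term.

The upper end of~(\ref{eq:range}) is at least $(\Lambda-1)/2$. For large $\Lambda_0$ the range
therefore contains at least $\Lambda/4$ integers. Summing over them gives $R\ge A\Lambda/(6144\,C)$,
and $A\ge r/(2Q\log(1+4Q))$. The number and positions of the sensors were never used. \epf

\section{Comparison with a reference scheme}\label{sec:ref}

We now relate $\Dbt$ to the centralized distortion. The first inequality below is the rate-loss
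estimate used in~\cite{klxl}, which follows~\cite{zamir}.

\begin{lem}\label{lem:cmp}
For all $g,r>0$,
\[
R_\rho(g)\le r+gD_c(r)/2,\qquad D_\rho(g)\le D_c(r)+2\kappa r/g .
\]
Hence $\Dbt(r(1+\kappa/\epsilon))\le(1+\epsilon)D_c(r)$ for all $\epsilon>0$.
\end{lem}
\pf For $x,z\ge0$,
\[
\log(1+x)\le2z+xe^{-2z},\qquad\frac x{1+x}-xe^{-2z}\le(1-e^{-z})^2\le2\kappa z .
\]
The second follows by maximizing over $x$, at $x=e^z-1$. Take $x=g\lambda_i$, take for $z$ the
optimal $r_i$ in~(\ref{eq:dc}), and sum over $i$. For the last claim choose
$g=2\kappa r/(\epsilon D_c(r))$. \epf

The lemma uses no symmetry. On the interval, apply it to the $N$ samples with $\epsilon=C-1$, and
reconstruct by a step function. The step function through the samples converges to $X$ in mean
square, so its distortion-rate function converges to $D_c$. This proves
Theorem~\ref{thm:int}(a).\smallskip

\noindent{\em Proof of Theorem~\ref{thm:op}: }
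Let $r'=r(1+\kappa/\epsilon)$. By Lemma~\ref{lem:cmp}, $R_{\rm inf}\le r'$. By
Theorem~\ref{thm:ring}(a), applied with $r'$, $R_{\rm obl}\le(r'+\frac12)\Lambda$.

For the lower bounds, let $z$ attain the maximum that defines $\kappa$, and let $x=e^z-1$. Fix
$T\in[\delta,1)$, and put
\[
n=2\Big\lfloor\frac{r-\log r}{2z}\Big\rfloor,\qquad\lambda=\frac{x\epsilon T}{2\kappa r},\qquad
P=n\lambda .
\]
Let $V$ have eigenvalue $\lambda$ at each of the frequencies $\pm1,\ldots,\pm n/2$, and eigenvalue
$1-T-P$ at frequency $0$. This is possible when $\epsilon$ is small and $N>n$. Let $X=V+Z$ as in
Proposition~\ref{prop:J}. In~(\ref{eq:dc}), give $\log r$ nats to frequency $0$ and $z$ nats to each
of the other $n$ frequencies. This shows that
\[
\max\{D_c(r),\delta\}\le T+r^{-2}+Pe^{-2z}.
\]
Write $t=\epsilon TJ(T)/(2\kappa r)$, so that $D_V(J(T))\ge P/(1+xt)$. For codes that meet the
target, (\ref{eq:ringlb}) gives, in the limit $N\to\infty$,
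\[
\frac P{1+xt}\le\epsilon T+(1+\epsilon)(r^{-2}+Pe^{-2z}).
\]
As $r\to\infty$, $\epsilon T/P\to2\kappa z/x=e^{-z}-e^{-2z}$. The inequality becomes
$1/(1+xt)\le e^{-z}+\epsilon e^{-2z}$. Since $e^{-z}=1/(1+x)$, the iterated lower limit of $t$ is at
least $1$. That of $\epsilon J(T)/r$ is thus at least $2\kappa/T$.

For informed encoders, use one such field and the bound $R\ge TJ(T)/2$. For oblivious encoders, the
conclusion holds for all $T\in[\delta,1)$ with the same function $J$. Monotonicity and Fatou's lemma
then bound the lower limit of $\epsilon R/r$ from below by
$\kappa\int_0^1dT/\max\{T,\delta\}=\kappa\Lambda$. \epf

\section{Point-to-point coding}\label{sec:p2p}

We change the simple scheme of~\cite{klxl} in two ways. The seed chooses the active sensors at
random in each snapshot, and the fusion center uses the best linear estimate from all the samples it
receives.

Each time a sensor is chosen, it applies a uniform quantizer of step $\sqrt{12\nu}$ with a fresh
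subtractive dither. The errors are then independent of the field and of each other, with mean $0$
and variance $\nu$. The entropy of an index given its dither equals the mutual information across
this additive noise channel~\cite{zf}. It is therefore at most
\begin{equation}\label{eq:sq}
\tfrac12\log(1+1/\nu)+\tfrac12\log(\pi e/6).
\end{equation}
The error of a linear estimate depends only on second moments, so we may compute it as if the noise
were Gaussian.

On the ring, we choose $K$ sensors independently and uniformly. The next proposition says roughly
that one random sample is worth half a nat of informed Berger--Tung coding. A relation of this form
was proposed by Sollich~\cite{sollich} as an approximation to Gaussian process learning curves. The
concavity step in the proof is taken from the analysis of randomly pivoted Cholesky
factorization in~\cite{cetw}.

\begin{prop}\label{prop:samp}
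For every field on the ring, the distortion of this scheme is at most $D_\rho(g)$ for some $g$ with
\[
2R_\rho(g)+\nu g+\log\frac1{D_\rho(g)}\ge K .
\]
\end{prop}
\pf A sample from sensor $k$ changes the error covariance $\Gamma$ to
$\Psi_k(\Gamma)=\Gamma-\Gamma e_ke_k^T\Gamma/(\nu+\Gamma_{kk})$. We have
\[
a^T\Psi_k(\Gamma)a=\min_c\big\{(a-ce_k)^T\Gamma(a-ce_k)+c^2\nu\big\},
\]
so $\Psi_k$ is monotone and concave in the semidefinite order.

Let $\Gamma(g)=\Sigma(I+g\Sigma/N)^{-1}$. Its diagonal entries all equal $D_\rho(g)$. Put $g_0=0$,
$d_j=D_\rho(g_j)$ and $g_{j+1}=g_j+1/(\nu+d_j)$. We claim that the expected error covariance after
$j$ samples is at most $\Gamma(g_j)$. This is true for $j=0$. If it is true for $j$, then after one
more sample the expected error covariance is at most
\[
\frac1N\sum_k\Psi_k(\Gamma(g_j))=\Gamma(g_j)-\frac{\Gamma(g_j)^2}{N(\nu+d_j)}\preceq\Gamma(g_{j+1}),
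\]
because $1-x\le1/(1+x)$. So the distortion is at most $d_K$.

Since $D_\rho$ is decreasing,
\[
\int_{g_j}^{g_{j+1}}(\nu+D_\rho(g))\,dg\ge\frac{\nu+d_{j+1}}{\nu+d_j}
\ge1-\log\frac{\nu+d_j}{\nu+d_{j+1}}.
\]
Sum over $j<K$, and use $(\nu+1)/(\nu+d_K)\le1/d_K$. This gives the claim with $g=g_K$. \epf

\noindent{\em Proof of Theorem~\ref{thm:ring}(b): }
Take $\nu=\delta/\Lambda$ and $K=\lfloor2r(1+1/\Lambda)+\Lambda\rfloor$. Suppose that the $g$ of
Proposition~\ref{prop:samp} had $D_\rho(g)>\max\{\Dbt(r),\delta\}$. Then $R_\rho(g)<r$. By concavity
$gD_\rho(g)\le2R_\rho(g)$, so $g<2r/\delta$. The proposition would give
$K<2r+2r/\Lambda+\Lambda-1$, which is false. So the target is met. Finally, (\ref{eq:sq}) is at most
$\frac12(\Lambda+\log(1+\Lambda))$. \epf

On the interval there is no rotational symmetry, and a different argument is needed.
Theorem~\ref{thm:int}(c) is proved in Appendix~\ref{app:p2p}.

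\section{Numerical examples}\label{sec:num}

The table refers to the dense ring and the target of Theorem~\ref{thm:ring}. The bounds on the
optimal oblivious rate come from part (a) of that theorem and~(\ref{eq:asym}). The last column is
$K$ times~(\ref{eq:sq}). Rates are in nats per snapshot.
\begin{center}
\begin{tabular}{cccc}
informed rate $r$ & floor $\delta$ & optimal oblivious rate & random sampling\\ \hline
$50$ & $10^{-3}$ & between $361$ and $388$ & at most $560$\\
$500$ & $10^{-6}$ & between $7301$ and $7368$ & at most $9124$\\
$50$ & none & between $2266$ and $2601$ & at most $10550$
\end{tabular}
\end{center}
In the second row, ignorance of the correlation multiplies the rate by more than $14$. Giving up
binning and block coding as well adds at most about a quarter.

\section{Conclusions}\label{sec:con}

Sensors that do not know the correlation do not know at which amplitude scale their reports will be
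useful. We have shown that they must pay for each scale separately, however many of them there are
and however their codes are coordinated. A plain high-resolution sample serves all scales at once.
This is why random sampling is optimal in order on the interval, and optimal to first order on the
ring when $1\ll\Lambda\ll r$.

These are worst-case statements. The sharp constants use the symmetry of the ring, and fields with a
component that is white at the sensor spacing. For fixed continuous fields on the interval we have
determined only the order of growth. We have also not determined the price for narrower classes, such
as Gauss--Markov fields of unknown correlation length.

\appendix
\section{Properties of the fields in Section~\ref{sec:intlb}}\label{app:fields}

We prove Lemma~\ref{lem:fields}.

(a) Let $n=AQ$, and cut $[0,1]$ into $n$ equal pieces. On each piece, approximate $X$ by $S$ plus
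the value of $W$ at the center. The mean square error is at most $P_jA/n+2T_j\le3\cdot2^{-j}$. The
approximation lies in a fixed space of dimension $n$, so $\sum_{i>n}\lambda_i\le3\cdot2^{-j}$.
Approximating by $S$ alone gives $\sum_{i>1}\lambda_i\le4P_j$.

In~(\ref{eq:dc}) take $r_i=\frac12\log(1+n2^j\lambda_i)$ for $i\le n$, and $r_i=0$ otherwise. The
distortion is at most $4\cdot2^{-j}$. By concavity of the logarithm, the rate is at most
\[
\tfrac12\log(1+n2^j)+\tfrac n2\log(1+4Q)\le\tfrac12\log(1+r2^r)+\tfrac r2\le r .
\]
The last step holds for $r\ge7$, which follows from $A\ge1$.

(b) The Fourier transform of $w$ satisfies
\[
\hat w(\omega)=\frac2{\omega^2}\Big(1-\cos2\omega\,\frac{\sin\omega}\omega\Big)
\ge\frac2{\omega^2}\Big(1-\frac1{\sqrt{1+\omega^2/3}}\Big)\ge\frac1{3+\omega^2}.
\]
The first inequality uses $1/\sin^2\omega\ge1/\omega^2+1/3$. This follows from the Laurent series
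for $|\omega|<\pi$, and is trivial otherwise. The second uses $\sqrt{1-y}\le1-y/2$.

For a stationary field with spectral density $\phi$, the squared Cameron--Martin norm is
$\frac1{2\pi}\int|\hat f|^2/\phi$. For the covariance $b\,w(\tau/\ell)$ we therefore have
\begin{equation}\label{eq:cm}
\|f\|^2\le\frac1{b\ell}\int_{\mathbb R}\big(3f^2+\ell^2f'^2\big).
\end{equation}
Take $b=P_j$ and $\ell=1/A$. Since $\int f_s^2=2/(3A)$ and $\int f_s'^2=2A$, we obtain (b).

(c) The Cameron--Martin space of $\beta$ consists of the functions that vanish at the ends of all
cells and have $f'\in L^2$, with $\|f\|_\beta^2=\frac2A\int f'^2$. For such $f$, Wirtinger's
inequality gives $\int f^2\le(\ell_j/\pi)^2\int f'^2$. By~(\ref{eq:cm}),
\[
\|f\|_Z^2\le\frac{1+3/\pi^2}{A(1-P_j)}\int f'^2\le\|f\|_\beta^2 .
\]
If one reproducing kernel Hilbert space is contractively contained in another, the difference of
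their kernels is positive semidefinite~\cite[Part~I, \S7]{aron}. So the covariance of $Z$ minus that
of $\beta$ is a covariance, and we take it to be the covariance of $Z''$. \epf

\section{Error analysis for point-to-point coding on the interval}\label{app:p2p}

We prove Theorem~\ref{thm:int}(c). Let $a=\min\{1/17,(C-1)/270\}$, $K=4r/a^2$ and $\nu=\delta$. In
each snapshot the seed draws a Poisson process of intensity $K$ on $[0,1]$. Each of its points
activates the nearest sensor. By~(\ref{eq:sq}), the sum rate is at most $K\Lambda=4r\Lambda/a^2$.

Fix $\rho$. By continuity and bounded convergence, as $N\to\infty$ the distortion tends to the one
obtained with samples at the Poisson points themselves. Put $D=\max\{D_c(r),\delta\}$. We may raise
the noise variance from $\nu$ to $\sigma^2=D/a$, since this only increases the error.

Let $\Pi$ be a Poisson process of intensity $k$. Let $V_k(s)$ be the variance of $X(s)$ given the
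noisy samples at $\Pi\cap[0,s)$. It is a function of $\Pi$. By stationarity,
$\psi_k(s)=\cE\log(1+V_k(s)/\sigma^2)$ is non-increasing in $s$. Every point of $[0,1]$ has a
segment of length $\frac12$ on one side of it. By stationarity and reflection, the distortion is
therefore at most $\cE V_K(\frac12)$.

Let $Y$ denote the noisy samples in $[0,\frac12)$. The chain rule, applied from left to right, and
the Mecke formula for Poisson processes give
\[
I(X;Y|\Pi)=\frac k2\int_0^{1/2}\psi_k(s)\,ds\ge\frac k4\,\psi_k(\tfrac12).
\]
Let $\hat X$ be the output of the optimal centralized test channel at rate $r$, generated
independently of $\Pi$ and of the noise. One half of $[0,1]$ carries at most $D/2$ of its error. By
reflection we may take it to be the left half. Then
\[
I(X;Y|\Pi)\le I(X;\hat X)+I(X;Y|\hat X,\Pi)
\le r+\frac k{2\sigma^2}\int_0^{1/2}\cE\big(X(s)-\hat X(s)\big)^2ds\le r+\frac{ka}4 .
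\]
So $\Theta_k=\log(1+V_k(\frac12)/\sigma^2)$ has mean at most $a+4r/k$.

It remains to remove the logarithm. A Poisson process of intensity $K$ is the union of $q$
independent processes of intensity $K/q$, and more samples can only reduce the variance. Applying
Markov's inequality to each of the $q$ processes gives
\[
\Pr\{\Theta_K>y\}\le\Big(\frac{a+qa^2}y\Big)^q .
\]
For an integer $p\ge2$, take $q=2p$ and integrate. This gives
$\cE\Theta_K^p\le2(a+2pa^2)^p\le2(3pa)^p$. Since $p^p\le e^pp!$ and $3ea\le\frac12$,
\[
\cE V_K(\tfrac12)=\sigma^2\,\cE\big(e^{\Theta_K}-1\big)
\le\frac Da\Big(a+a^2+2\sum_{p\ge2}(3ea)^p\Big)\le(1+270a)D\le CD .
\]
This is the required target. \epf

\end{document}
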